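\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\obl}{\mathsf{O}}
\newcommand{\cneg}{{\sim}}
\newcommand{\For}{\mathit{For}}
\newcommand{\Boo}{\mathit{Boo}}
\newcommand{\Den}{\mathit{Den}}
\newcommand{\Wc}{W_{\mathit{can}}}
\newcommand{\Rc}{R_{\mathit{can}}}
\newcommand{\cplp}{\ensuremath{\mathit{CPL}^+}}

\title{Swap Kripke models for $C^D_n$:\\ a short proof of soundness and completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaz and Coniglio proved that each deontic da Costa calculus $C^D_n$, $1\le n<\omega$, is sound and complete w.r.t.\ its swap Kripke models, for local consequence from arbitrary sets of premises. We give a shorter, self-contained proof, uniform in $n$. The value of a formula is read as the number of times that da Costa's consistency operator must be applied to it to produce a false formula. The restrictions which the models inherit from the RNmatrix for $C_n$ then say that this number drops by one at each application, and in the canonical model they hold by definition. We also treat \textit{DmbC} and six of its extensions by a single argument.
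\end{abstract}

{\bf Keywords:} Deontic logic; da Costa's hierarchy; swap structures; completeness.

\section{Introduction}

Over classical logic, standard deontic logic turns any conflict of obligations into triviality. To avoid this, da Costa and Carnielli~\cite{CC86} built a deontic system $C^D_1$ on the first of da Costa's paraconsistent calculi $C_n$~\cite{dC74}. Modal systems over other Logics of Formal Inconsistency were later studied by Coniglio~\cite{Con09} and Bueno-Soler~\cite{BS10}, using Kripke frames with a bivaluation at each world.

The calculi $C_n$ themselves received a semantics of bivaluations from da Costa and Alves~\cite{dCA77} and Lopari\'c and Alves~\cite{LA80}. Avron~\cite{Av07} showed that no finite nondeterministic matrix (Nmatrix) characterizes $C_1$. Coniglio and Toledo~\cite{CT22} then obtained from the bivaluations a characteristic \emph{restricted} Nmatrix (RNmatrix) for $C_n$, with $n+2$ values. By placing this RNmatrix at the worlds of a serial frame, Vaz and Coniglio defined the \emph{swap Kripke models} for a whole hierarchy $C^D_n$, and proved soundness and completeness \cite[Section~6, Theorems~7.12 and~7.17]{VC25}.

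Most of their proof concerns the iterates $\alpha^0,\alpha^1,\alpha^2,\dots$ of a formula under the map $\alpha\mapsto\neg(\alpha\land\neg\alpha)$. For soundness, the values of all the iterates are tabulated, and the propositional axioms are referred to~\cite{CT22}. For completeness, an induction shows that a saturated set containing $\alpha$ and $\neg\alpha$ omits exactly one of $\alpha^1,\dots,\alpha^n$. This makes the canonical valuation well defined, after which the truth-tables and restrictions are checked by cases.

These steps can be avoided. We define the canonical value of $\alpha$ to be the index of its \emph{first} false iterate. No uniqueness is needed, and passing from $\alpha$ to $\alpha^1$ just shifts the index. What remains to be shown is that $\neg\alpha$ is true exactly when one of $\alpha^0,\dots,\alpha^n$ is false. This takes a few lines (Lemma~\ref{lem:state}), and the same lemma serves for soundness. No earlier soundness or completeness theorem is used.

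The ingredients have precedents. Drozdowska and Pawlowski~\cite[Definition~4.7]{DP26} use the first false member of $\alpha,\neg\alpha,\neg\neg\alpha,\dots$ to define canonical valuations in unrestricted Nmatrices for Ciuciura's propositional hierarchy. Our valuation is the same device, applied to a defined connective so as to account for the restrictions of an RNmatrix. That $\alpha\mapsto\alpha^1$ shifts the coordinates of a truth value can be seen in the computations of Coniglio and Toledo~\cite[Section~4]{CT21}. Lemma~\ref{lem:state} collects essentially known facts about $C_n$, and its proof is one direction of the iteration in~\cite[Remarks~3.2]{CT21}. The canonical frame is the usual one~\cite[Chapter~4]{BRV01}, built from saturated sets as in~\cite{VC25}. Our contribution is the observation that so little suffices.

Section~\ref{sec:calc} introduces the calculi, and Section~\ref{sec:models} proves the main result. The rest is not needed for that proof: Subsection~\ref{sec:strict} corrects a side remark of~\cite{VC25}, and Section~\ref{sec:mbC} covers the systems of that paper which have a primitive consistency connective.

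\section{The paraconsistent deontic systems $C^D_n$}\label{sec:calc}

Fix an integer $n\ge1$, and let $\For$ be the set of formulas over $\{\land,\lor,\to,\neg,\obl\}$. The symbol $\#$ ranges over $\land,\lor,\to$. Put
\[
\alpha^0:=\alpha,\qquad \alpha^{k+1}:=\neg(\alpha^k\land\neg\alpha^k),\qquad
\alpha^{(n)}:=\alpha^1\land\dots\land\alpha^n,
\]
and $\cneg\alpha:=\neg\alpha\land\alpha^{(n)}$. Here $\neg\alpha^k$ means $\neg(\alpha^k)$. Note that $(\alpha^1)^k$, $(\alpha^k)^1$ and $\alpha^{k+1}$ are the same formula.

\begin{defn}[\cite{VC25}]
The calculus $C^D_n$ has the axiom schemas of positive classical logic \cplp, the rules of Modus Ponens and $\obl$-necessitation, and the following schemas:
\begin{description}
\item[(EM)] $\alpha\lor\neg\alpha$
\item[(cf)] $\neg\neg\alpha\to\alpha$
\item[(bc$_n$)] $\alpha^{(n)}\to(\alpha\to(\neg\alpha\to\beta))$
\item[(P$_n$)] $(\alpha^{(n)}\land\beta^{(n)})\to((\alpha\to\beta)^{(n)}\land(\alpha\lor\beta)^{(n)}\land(\alpha\land\beta)^{(n)})$
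\item[(K)] $\obl(\alpha\to\beta)\to(\obl\alpha\to\obl\beta)$
\item[(D$_n$)] $\obl\alpha\to\cneg\obl\cneg\alpha$
\item[(P$\obl_n$)] $\alpha^{(n)}\to(\obl\alpha)^{(n)}$.
\end{description}
We write $\Gamma\vdash\varphi$ if $\varphi$ is a theorem, or $(\gamma_1\land\dots\land\gamma_k)\to\varphi$ is a theorem for some $\gamma_1,\dots,\gamma_k\in\Gamma$.
\end{defn}

By positive logic, $\Gamma\vdash\varphi$ iff $\varphi$ can be obtained from $\Gamma$ and the theorems by Modus Ponens alone, and the deduction theorem holds.

\begin{defn}
A set $\Delta$ of formulas is \emph{regular} if, for all $\alpha$ and $\beta$,
\begin{align*}
\alpha\land\beta\in\Delta &\quad\text{iff}\quad \alpha\in\Delta\text{ and }\beta\in\Delta,\\
\alpha\lor\beta\in\Delta &\quad\text{iff}\quad \alpha\in\Delta\text{ or }\beta\in\Delta,\\
\alpha\to\beta\in\Delta &\quad\text{iff}\quad \alpha\notin\Delta\text{ or }\beta\in\Delta.
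\end{align*}
A \emph{state} is a regular set which contains all instances of (EM) and (cf), and has no subset of the form $\{\alpha,\neg\alpha,\alpha^{(n)}\}$.
\end{defn}

\begin{lemma}\label{lem:state}
For every state $\Delta$ and formula $\alpha$:
\begin{description}
\item[1.] $\alpha^{(n)}\notin\Delta$ iff $\alpha,\neg\alpha\in\Delta$.
\item[2.] $\neg\alpha\in\Delta$ iff $\alpha^k\notin\Delta$ for some $0\le k\le n$.
\item[3.] $\cneg\alpha\in\Delta$ iff $\alpha\notin\Delta$.
\end{description}
\end{lemma}

\begin{proof}
1.: The `if' part belongs to the definition of a state. If $\alpha^{(n)}\notin\Delta$, then $\alpha^k\notin\Delta$ for some $k\ge1$, so $\neg\alpha^k\in\Delta$ by (EM). Since $\neg\alpha^{j+1}$ is $\neg\neg(\alpha^j\land\neg\alpha^j)$, axiom (cf) shows that
\[
\neg\alpha^{j+1}\in\Delta\quad\text{implies}\quad\alpha^j,\neg\alpha^j\in\Delta.
\]
Taking $j=k-1,\dots,0$ gives $\alpha,\neg\alpha\in\Delta$.

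2.: By (EM), $\neg\alpha\in\Delta$ iff either $\alpha\notin\Delta$ or $\alpha,\neg\alpha\in\Delta$. By item~1, the second alternative says that one of $\alpha^1,\dots,\alpha^n$ is not in $\Delta$.

3.: By item~1, $\cneg\alpha\in\Delta$ iff $\neg\alpha\in\Delta$ and $\alpha\notin\Delta$. By (EM), the second condition implies the first.
\end{proof}

\section{Swap Kripke models for $C^D_n$}\label{sec:models}

We first recall the semantics of~\cite{VC25}. Its set $A_n$ of truth values consists of the tuples in $\{0,1\}^{n+1}$ with at most one zero. The zero is in the first place for $F_n$, in the second for $T_n$, and in place $i+3$ for $t^n_i$ ($0\le i\le n-2$), while $t^n_{n-1}$ has none. Let $D_n=A_n\setminus\{F_n\}$, $\Boo_n=\{T_n,F_n\}$ and $I_n=A_n\setminus\Boo_n$. For $a,b\in A_n$ and $\emptyset\ne X\subseteq A_n$, reading $\#$ classically on $\{0,1\}$, put
\begin{align*}
\tilde\neg a&=\{c\in A_n: c_1=a_2\text{ and }c_2\le a_1\},\\
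a\mathbin{\tilde\#}b&=\{c\in A_n: c_1=a_1\mathbin{\#}b_1,\text{ and }c\in\Boo_n\text{ if }a,b\in\Boo_n\},\\
\tilde\obl(X)&=\{c\in A_n: c_1=\min\{x_1:x\in X\}\}.
\end{align*}

\begin{defn}[\cite{VC25}]\label{def:model}
Let $R$ be a serial relation on a set $W\neq\emptyset$, and let $v_w:\For\to A_n$ for each $w\in W$. The triple $\langle W,R,\{v_w\}_{w\in W}\rangle$ is a \emph{swap Kripke model for $C^D_n$} if, for all $w$, $\alpha$ and $\beta$,
\begin{gather*}
v_w(\neg\alpha)\in\tilde\neg v_w(\alpha),\qquad
v_w(\alpha\mathbin{\#}\beta)\in v_w(\alpha)\mathbin{\tilde\#}v_w(\beta),\\
v_w(\obl\alpha)\in\tilde\obl(\{v_{w'}(\alpha):wRw'\}),
\end{gather*}
and the following restrictions are met:
\begin{description}
\item[(R1)] If $v_w(\alpha)=t^n_0$, then $v_w(\alpha\land\neg\alpha)=T_n$.
\item[(R2)] If $v_w(\alpha)=t^n_i$ with $i\ge1$, then $v_w(\alpha\land\neg\alpha)\in I_n$ and $v_w(\alpha^1)=t^n_{i-1}$.
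\item[(R3)] If $v_w(\alpha)\in\Boo_n$, then $v_w(\obl\alpha)\in\Boo_n$.
\end{description}
The \emph{truth set} of $w$ is $\Delta_w=\{\alpha:v_w(\alpha)\in D_n\}$. We write $\Gamma\vDash\varphi$ if $\Gamma\subseteq\Delta_w$ implies $\varphi\in\Delta_w$, for every world $w$ of every such model.
\end{defn}

From now on we rename the values as follows:
\[
\begin{array}{c|c|c|c|c|c}
F_n&t^n_0&t^n_1&\cdots&t^n_{n-1}&T_n\\ \hline
0&1&2&\cdots&n&\infty
\end{array}
\]
The first coordinate of a value $z$ is then $1$ iff $z>0$, and the second is $1$ iff $z<\infty$. The other coordinates will not be needed.

\begin{lemma}\label{lem:model}
Let $R$ be a serial relation on $W\ne\emptyset$. Functions $v_w:\For\to A_n$, for $w\in W$, form a swap Kripke model for $C^D_n$ iff, for all $w$ and $\alpha$:
\begin{description}
\item[(M1)] $\Delta_w$ is regular, and $\obl\alpha\in\Delta_w$ iff $\alpha\in\Delta_{w'}$ for all $w'$ with $wRw'$.
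\item[(M2)] $\neg\alpha\in\Delta_w$ iff $v_w(\alpha)<\infty$.
\item[(M3)] If $\neg\neg\alpha\in\Delta_w$, then $\alpha\in\Delta_w$.
\item[(M4)] The set $\{\beta:v_w(\beta)\in\Boo_n\}$ is closed under $\land$, $\lor$, $\to$ and $\obl$.
\item[(M5)] If $0<v_w(\alpha)<\infty$, then $v_w(\alpha^1)=v_w(\alpha)-1$.
\end{description}
\end{lemma}

\begin{proof}
The equations for $c_1$ in the multioperations are (M1) and (M2). Given (M2), the inequality $c_2\le a_1$ is (M3). The proviso in $\tilde\#$, together with (R3), is (M4). It remains to compare (R1) and (R2) with (M5), assuming (M1) and (M2).

Let $v_w(\alpha)=k$ with $1\le k\le n$, and let $\beta=\alpha\land\neg\alpha$. Then $v_w(\beta)>0$. Since $\alpha^1=\neg\beta$, (M2) gives
\[
v_w(\beta)=\infty\quad\text{iff}\quad v_w(\alpha^1)=0.
\]
For $k=1$, this is the equivalence of (R1) and (M5). For $k\ge2$, (M5) is the second requirement of (R2), and by the display it implies the first.
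\end{proof}

\begin{rmk}\label{rmk:prop}
Suppose that (M2) holds and $\Delta_w$ is a state. By (M2), $v_w(\alpha)\in I_n$ iff $\alpha,\neg\alpha\in\Delta_w$. So, by Lemma~\ref{lem:state}(1), $v_w(\alpha)\in\Boo_n$ iff $\alpha^{(n)}\in\Delta_w$. Hence (M4) holds at $w$ iff $\Delta_w$ contains all instances of (P$_n$) and (P$\obl_n$).
\end{rmk}

\begin{thm}[Soundness of $C^D_n$ w.r.t.\ swap Kripke models]\label{thm:sound}\ \\
For all $n\ge1$ and $\Gamma\cup\{\varphi\}\subseteq\For$, $\Gamma\vdash\varphi$ implies $\Gamma\vDash\varphi$.
\end{thm}

\begin{proof}
Take a world $w$ of a model. The set $\Delta_w$ is regular by (M1). It contains (EM) by (M2), since every value is positive or finite, and it contains (cf) by (M3). If $\alpha,\neg\alpha\in\Delta_w$, then $k=v_w(\alpha)$ lies between $1$ and $n$. Applying (M5) $k$ times gives $v_w(\alpha^k)=0$, so $\alpha^{(n)}\notin\Delta_w$. Thus every $\Delta_w$ is a state. In particular, it contains (bc$_n$) and the axioms of \cplp.

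Axioms (P$_n$) and (P$\obl_n$) hold by Remark~\ref{rmk:prop}, and (K) by (M1). For (D$_n$), let $\obl\alpha\in\Delta_w$ and choose $w'$ with $wRw'$. By (M1) and Lemma~\ref{lem:state}(3), we get in turn $\alpha\in\Delta_{w'}$, $\cneg\alpha\notin\Delta_{w'}$, $\obl\cneg\alpha\notin\Delta_w$ and $\cneg\obl\cneg\alpha\in\Delta_w$.

By (M1), both rules preserve truth at all worlds. So each $\Delta_w$ contains the theorems. Being closed under Modus Ponens, it contains $\varphi$ if it includes $\Gamma$.
\end{proof}

We turn to completeness. A set is \emph{$\psi$-saturated} if it is maximal among the sets $\Delta$ with $\Delta\nvdash\psi$. Since $\vdash$ is finitary, Zorn's lemma extends every $\Gamma$ with $\Gamma\nvdash\psi$ to a $\psi$-saturated set.

\begin{defn}
Let $\Wc$ consist of the sets which are $\psi$-saturated for some $\psi$. Put $\Den(\Delta)=\{\alpha:\obl\alpha\in\Delta\}$, and let $\Delta\Rc\Theta$ iff $\Den(\Delta)\subseteq\Theta$, for $\Delta,\Theta\in\Wc$.
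\end{defn}

The next lemma is standard. Its proof uses only \cplp, (K) and the two rules.

\begin{lemma}\label{lem:truth}
Every $\Delta\in\Wc$ is a regular proper subset of $\For$ containing all theorems. Moreover, $\obl\alpha\in\Delta$ iff $\alpha\in\Theta$ for all $\Theta$ with $\Delta\Rc\Theta$.
\end{lemma}

\begin{proof}
Let $\Delta$ be $\psi$-saturated. Then $\psi\notin\Delta$, and by maximality $\Delta$ contains its consequences. This leaves two implications of regularity to check. First, if $\alpha,\beta\notin\Delta$, maximality and the deduction theorem put $\alpha\to\psi$ and $\beta\to\psi$ in $\Delta$, so $\alpha\lor\beta\notin\Delta$. Second, since $\alpha\lor(\alpha\to\beta)$ is a theorem of \cplp, it follows that $\alpha\notin\Delta$ implies $\alpha\to\beta\in\Delta$.

The set $\Den(\Delta)$ contains the theorems, by necessitation, and is closed under Modus Ponens, by (K). So if $\obl\alpha\notin\Delta$, then $\Den(\Delta)\nvdash\alpha$, and an $\alpha$-saturated extension of $\Den(\Delta)$ is a successor of $\Delta$ omitting $\alpha$. The other direction is the definition of $\Rc$.
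\end{proof}

\begin{defn}\label{def:val}
For $\Delta\in\Wc$, and with $\min\emptyset=\infty$, let
\[
v_\Delta(\alpha)=\min\{k\in\{0,\dots,n\}:\alpha^k\notin\Delta\}.
\]
\end{defn}

\begin{prop}\label{prop:can}
In $\langle\Wc,\Rc,\{v_\Delta\}_{\Delta\in\Wc}\rangle$, each world is its own truth set, (M1)--(M5) hold, and $\Rc$ is serial.
\end{prop}

\begin{proof}
Since $\alpha^0=\alpha$, we have $v_\Delta(\alpha)>0$ iff $\alpha\in\Delta$. By Lemma~\ref{lem:truth} and (bc$_n$), each $\Delta$ is a state. Now (M1) is Lemma~\ref{lem:truth}, (M2) is Lemma~\ref{lem:state}(2), (M3) follows from (cf), and (M4) from Remark~\ref{rmk:prop}. Condition (M5) holds by the definition of $v_\Delta$, because $(\alpha^1)^k=\alpha^{k+1}$.

A world with no successor would contain $\obl\alpha$ and $\obl\cneg\alpha$, by (M1). By (D$_n$) it would also contain $\cneg\obl\cneg\alpha$, against Lemma~\ref{lem:state}(3).
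\end{proof}

\begin{thm}[Completeness of $C^D_n$ w.r.t.\ swap Kripke models]\label{thm:comp}\ \\
For all $n\ge1$ and $\Gamma\cup\{\varphi\}\subseteq\For$, $\Gamma\vDash\varphi$ implies $\Gamma\vdash\varphi$.
\end{thm}

\begin{proof}
If $\Gamma\nvdash\varphi$, extend $\Gamma$ to a $\varphi$-saturated set $\Delta$. Then $\Wc\ne\emptyset$, so the structure of Proposition~\ref{prop:can} is a model, by Lemma~\ref{lem:model}. The truth set of its world $\Delta$ includes $\Gamma$ and omits $\varphi$.
\end{proof}

\begin{rmk}\label{rmk:one}
In~\cite[Section~6]{VC25}, $C^D_1$ has the models of Definition~\ref{def:model} with $n=1$, but (P$_1$) is split into three schemas, and (D$_1$) is replaced by
\[
\textbf{($\obl$-E)}\qquad\obl\bot_\alpha\to\bot_\alpha,\qquad\text{where }\bot_\alpha=(\alpha\land\neg\alpha)\land\alpha^1.
\]
For $n=1$ no state contains $\bot_\alpha$. So, by (M1), ($\obl$-E) holds at a world iff that world has a successor. This replaces our two arguments about (D$_n$), and both theorems hold for this presentation too. Omitting also (P$\obl_1$), (R3) and the case of $\obl$ in (M4), we get them for the system $DC_1$ of the same section.
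\end{rmk}

\subsection{A note on strict models}\label{sec:strict}

A model is \emph{strict} if $\obl\alpha\in\Delta_w$ and $wRw'$ imply $v_{w'}(\alpha)=T_n$. In~\cite[Subsection~7.1]{VC25}, the schema (SD$_n$), $\obl\alpha\to\neg\obl\neg\alpha$, is shown to be valid in strict models, and completeness of $C^D_n$ plus (SD$_n$) is left as an exercise. A stronger axiom is in fact required.

\begin{prop}
For every $n\ge1$, $C^D_n$ plus $\obl\alpha\to\obl(\alpha^{(n)})$ is sound and complete w.r.t.\ strict models, whereas $C^D_n$ plus (SD$_n$) is not complete w.r.t.\ them.
\end{prop}

\begin{proof}
By Remark~\ref{rmk:prop}, a true formula $\alpha$ has value $T_n$ iff $\alpha^{(n)}$ is true. So a model is strict iff all instances of $\obl\alpha\to\obl(\alpha^{(n)})$ hold at all its worlds. The proofs of Theorems~\ref{thm:sound} and~\ref{thm:comp}, applied to the extended calculus, now give the first claim.

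For the second, take a single reflexive world. Give the variable $p$ the value $1$, and every other variable $q$ the value $0$. Let $\obl$ preserve values, let $\neg$ exchange $0$ and $\infty$ and fix $1$, and give $\alpha\mathbin{\#}\beta$ the value in $\{0,\infty\}$ that regularity requires. Conditions (M1)--(M4) are clear. So is (M5), since $v(\alpha)=1$ gives $v(\alpha\land\neg\alpha)=\infty$ and $v(\alpha^1)=0$. Moreover, $v(\neg\obl\neg\alpha)=v(\obl\alpha)$, so all theorems of $C^D_n$ plus (SD$_n$) are true. As $\obl p$ and $\obl\neg p$ are true and $q$ is false, this calculus does not derive $q$ from $\{\obl p,\obl\neg p\}$. But no world of a strict model satisfies both premises, for at a successor $p$ would have value $T_n$ while $\neg p$ is true.
\end{proof}

\section{The case of \textit{DmbC} and its extensions}\label{sec:mbC}

Now add a primitive unary connective $\circ$ to the language. The calculus \textit{DmbC} consists of \cplp, (EM), (K), the two rules, axiom (bc) below, and ($\obl$-E) with $\bot_\alpha=(\alpha\land\neg\alpha)\land{\circ}\alpha$. Its values are those of $A_1$, written $F,t,T$ for $0,1,\infty$.

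\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
&Axiom&Condition on a valuation $v$\\ \hline
(bc)&${\circ}\alpha\to(\alpha\to(\neg\alpha\to\beta))$&$v(\alpha)=t\Rightarrow v({\circ}\alpha)=F$\\ \hline
(ciw)&${\circ}\alpha\lor(\alpha\land\neg\alpha)$&$v(\alpha)\ne t\Rightarrow v({\circ}\alpha)\ne F$\\ \hline
(ci)&$\neg{\circ}\alpha\to(\alpha\land\neg\alpha)$&$v(\alpha)\ne t\Rightarrow v({\circ}\alpha)=T$\\ \hline
(cf)&$\neg\neg\alpha\to\alpha$&$v(\alpha)=F\Rightarrow v(\neg\alpha)=T$\\ \hline
(cl)&$\neg(\alpha\land\neg\alpha)\to{\circ}\alpha$&that of (ciw), and $v(\alpha)=t\Rightarrow v(\alpha\land\neg\alpha)=T$\\ \hline
(ca$_\#$)&$({\circ}\alpha\land{\circ}\beta)\to{\circ}(\alpha\mathbin{\#}\beta)$&$v(\alpha),v(\beta)\ne t\Rightarrow v(\alpha\mathbin{\#}\beta)\ne t$\\ \hline
\end{tabular}
\end{center}

The systems \textit{DmbCciw}, \textit{DmbCci}, \textit{DbC} and \textit{DmbCcl} add to \textit{DmbC} the axioms (ciw), (ci), (cf) and (cl), respectively. The system \textit{DCi} adds (ci) and (cf), and \textit{DCila} adds (ci), (cf), (cl) and (ca$_\#$). Let \textbf{L} be one of these seven calculi. In our notation, the models for \textbf{L} in~\cite[Sections~2--5]{VC25} are the serial frames with valuations satisfying (M1), (M2) and the conditions listed beside the axioms of \textbf{L}. The relations $\vdash_{\bf L}$ and $\vDash_{\bf L}$ are defined as before.

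\begin{thm}[Soundness and completeness of \textbf{L} w.r.t.\ swap Kripke models]\ \\
For every set of formulas $\Gamma\cup\{\varphi\}$, $\Gamma\vdash_{\bf L}\varphi$ iff $\Gamma\vDash_{\bf L}\varphi$.
\end{thm}

\begin{proof}
Let $v$ satisfy (M2), and suppose that its truth set $\Delta$ is regular and omits some formula. We claim that $\Delta$ contains the tabulated axioms of \textbf{L} iff $v$ meets their conditions. Indeed, $v(\alpha)=F$ iff $\alpha\notin\Delta$; $v(\alpha)=T$ iff $\neg\alpha\notin\Delta$; and $v(\alpha)=t$ iff $\alpha\land\neg\alpha\in\Delta$. So each of the first four conditions restates its axiom. For (cl), assume (bc). If $v(\alpha)\neq t$, the antecedent of (cl) is true, so (cl) holds iff $v({\circ}\alpha)\ne F$. If $v(\alpha)=t$, its consequent is false, so it holds iff $v(\alpha\land\neg\alpha)=T$. Finally, (ca$_\#$) only occurs with (bc) and (cl), under which ${\circ}\alpha\in\Delta$ iff $v(\alpha)\ne t$. This proves the claim.

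In a model, the first condition keeps $\bot_\alpha$ out of every truth set. Hence the claim applies, and ($\obl$-E) holds by seriality. The remaining axioms and the rules are treated as in Theorem~\ref{thm:sound}.

For completeness, take the canonical frame of \textbf{L}, to which Lemma~\ref{lem:truth} applies. Let $v_\Delta(\alpha)$ be $F$ if $\alpha\notin\Delta$, $T$ if $\neg\alpha\notin\Delta$, and $t$ otherwise. By (EM), $v_\Delta$ is well defined, has truth set $\Delta$ and satisfies (M2). The lemma gives (M1), and the claim gives the conditions for \textbf{L}. A world with no successor would contain $\obl\bot_\alpha$, hence $\bot_\alpha$, hence every formula, so the frame is serial. Conclude as in Theorem~\ref{thm:comp}.
\end{proof}

\section{Concluding Remarks}

The calculi and models used here are those of~\cite{VC25}, and Definition~\ref{def:val} even yields the same canonical valuations. The saving comes from the way they are defined. With the value of a formula taken to be the index of its first false iterate, restrictions (R1) and (R2) become the single equation (M5), which is automatic in the canonical model. That equation and Lemma~\ref{lem:state} take the place of the table of iterates \cite[Lemma~7.7]{VC25}, the uniqueness induction \cite[Lemma~7.13]{VC25}, the case analysis of \cite[Proposition~7.16]{VC25}, the appeal to~\cite{CT22}, and the separate development for $n=1$.

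\end{document}
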